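\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Sharp rates for non-orthogonal POD projections of linear parabolic solution data with power law spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for proper orthogonal decomposition (POD) reduced order models involve projections that are orthogonal in one of two Hilbert spaces and are measured in the other. Locke and Singler gave exact formulas for the resulting data errors, and asked whether the projections are uniformly bounded and when the errors tend to zero. We determine these quantities, up to a factor $e^{o(\sqrt r)}$ in the number $r$ of modes, for continuous POD of one solution of an unforced self-adjoint linear parabolic equation. The time interval may be finite or infinite, and the spectral measure of the initial condition is assumed to follow a power law with Sobolev exponent $s>0$. The four non-orthogonal projections grow like $e^{c\sqrt r}$ with explicit $c$, as fast as the constant in the POD inverse inequality; for two of them this is proved along a set of $r$ of density one. In particular, the $L^2$ POD projection is not uniformly $H^1$ stable, even for the one-dimensional heat equation with constant initial temperature. The Ritz projection error has the same rate in both norms, one data error tends to infinity when $s<1$, and computing the POD in one norm while measuring the error in the other requires asymptotically $1+1/s$ times as many modes. We also construct a filtered POD expansion with $(1+\eps)r$ modes that reproduces the first $r$ modes and has norm $O(\sqrt r)$ in both spaces.
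\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a few modes from solution data of a partial differential equation (PDE), and a Galerkin method on their span gives a reduced order model. Since the work of Kunisch and Volkwein \cite{KV}, the error analysis of these models has followed the finite element pattern. The solution is compared with its $L^2$ projection or its Ritz projection onto the first $r$ modes, and the projection error is estimated in $L^2$ and in $H^1$. Standard finite element spaces have three properties that make this approach effective. The constant in the inverse inequality grows polynomially with the dimension, the $L^2$ projection is $H^1$ stable, and the Ritz projection is more accurate in $L^2$ than in $H^1$.

It has not been clear whether POD spaces share these properties. The $H^1$ norm of the $L^2$ projection enters the bounds of Chapelle, Gariah, and Sainte-Marie \cite{CGS}, and it governs the quasi-optimality of Galerkin methods for general parabolic problems \cite{TV}. Its uniform boundedness for POD spaces is recorded as an open problem in \cite{XWWI,KS}. Iliescu and Wang \cite[Remark 3.1, Assumption 3.1]{IW} observed polynomial growth of the inverse constant in computations and, for data that include difference quotients, assumed that the Ritz projection is optimal in $L^2$. Singler \cite{Singler} and Locke and Singler \cite{LS} replaced inverse inequalities by exact formulas for the projection errors, and such formulas appear in later analyses such as \cite{Koc,LS2,GN}. The formulas contain norms of POD modes and of their projections, so they do not by themselves give a rate. Two questions are left open in \cite[Section 8]{LS}: are the non-orthogonal POD projections uniformly bounded, and when does the $H^1$ error of the $L^2$ projection onto the $H^1$ POD modes tend to zero?

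In this work we compute the rates of all these quantities for the solution of $w'+Aw=0$, where $A$ is self-adjoint and positive definite and the initial condition has a power law spectrum. This class includes elementary heat conduction problems, random initial conditions on smooth domains, and some exact Navier-Stokes flows. None of the three finite element properties survives at the exponential scale. The inverse constant grows like $e^{c\sqrt r}$, the non-orthogonal projections grow equally fast (two of them for almost all $r$, the other two for all $r$), and the Ritz error has the same rate in both norms. The error in the second question tends to zero if the Sobolev exponent $s$ of the initial condition exceeds $1$, and to infinity if $s<1$. There are also two positive results. Using the wrong POD inner product costs only the factor $1+1/s$ in the number of modes, and a smooth filter on slightly more modes removes the exponential instability.

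The proofs start from the Lyapunov equation satisfied by the correlation operator. On an infinite time interval it shows that $A$ is a weighted Cauchy matrix in the POD basis. This fact is known from the inverse spectral theory of Hankel operators; see Megretskii, Peller, and Treil \cite{MPT} and Pushnitski and Treil \cite[Lemma 3.2]{PT}. Our formula for the POD eigenvalues is of the type found by Widom \cite{Widom} for Hankel matrices, and we prove the version that we need. The main new point is that the POD eigenvalues are as densely packed as the inverse inequality allows, and that this forces the projections to be large.

Section \ref{sec:background} contains background material, and Section \ref{sec:main} states the assumption and the results. Section \ref{sec:properties} treats the POD modes and eigenvalues, Section \ref{sec:projections} the projections, and Section \ref{sec:errors} the data errors. Further examples, including time derivative data and discrete data, are in Section \ref{sec:examples}.

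\section{Background}\label{sec:background}

\subsection{Continuous POD}

Let $V\subset H$ be real separable Hilbert spaces with $V$ dense and $\|v\|_H\le\|v\|_V$. Let $0<T\le\infty$ and $w\in L^2(0,T;V)$. Throughout, $X$ is the space used for the POD and $Y$ is the other one:
\[
(X,Y)=(H,V)\qquad\text{or}\qquad (X,Y)=(V,H).
\]
The POD operator $K:L^2(0,T)\to X$ is $Kf=\int_0^Tf(t)w(t)\,dt$, and we put $P=KK^*$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $P$ are the POD eigenvalues, and the $X$-orthonormal eigenvectors $\varphi_k\in V$ are the POD modes. Let $X_r=\spn\{\varphi_k\}_{k=1}^r$.

For $Z\in\{H,V\}$, let $\Pi_r^Z$ be the $Z$-orthogonal projection onto $X_r$. Thus $\Pi_r^H$ is the $L^2$ projection and $\Pi_r^V$ is the Ritz projection in the usual applications. We study
\[
M_r=\sup_{0\ne x\in X_r}\frac{\|x\|_V}{\|x\|_H},\qquad
\|\Pi\|_Z=\sup_{0\ne v\in V}\frac{\|\Pi v\|_Z}{\|v\|_Z},\qquad
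E_Z(\Pi)=\int_0^T\|w(t)-\Pi w(t)\|_Z^2\,dt .
\]
For $\Pi\in\{\Pi_r^H,\Pi_r^V\}$, the error formulas of \cite{Singler} and \cite[Theorem 5.4, Sections 7.1--7.2]{LS} read
\begin{equation}\label{eq:LS}
E_Z(\Pi)=\sum_{k>r}\lambda_k\|\varphi_k-\Pi\varphi_k\|_Z^2 .
\end{equation}
Both sides equal the squared Hilbert-Schmidt norm of $(I-\Pi)K$ as an operator into $Z$.

\subsection{Exponential Sums}

We use Cauchy's determinant formula and the distance formula in $L^2(0,\infty)$ that follows from it; see, e.g., \cite{BE}. For positive numbers $a_i,a_j',z$ and distinct positive numbers $z_j$,
\begin{gather}
\det\Big[\frac1{a_i+a_j'}\Big]=\frac{\prod_{i<j}(a_i-a_j)(a_i'-a_j')}{\prod_{i,j}(a_i+a_j')},\label{eq:cauchy}\\
\operatorname{dist}^2\big(e^{-zt},\spn\{e^{-z_jt}\}_{j=1}^n\big)=\frac1{2z}\prod_{j=1}^n\Big(\frac{z-z_j}{z+z_j}\Big)^2.\label{eq:muntz}
\end{gather}
The function $\psi(u)=\log\coth(u/2)=2\sum_{m\text{ odd}}e^{-mu}/m$ is positive, decreasing, and convex on $(0,\infty)$. It satisfies
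\begin{equation}\label{eq:psi}
\Big|\frac{z-z'}{z+z'}\Big|=e^{-\psi(|\log z-\log z'|)},\qquad \int_0^\infty\psi(u)\,du=\frac{\pi^2}4 .
\end{equation}
The Laplace transform of $h\in L^2(0,\infty)$ is denoted by $\hat h$.

\section{Main Assumption, Notation, and New Results}\label{sec:main}

\subsection{Assumption and Notation}

Let $A\ge I$ be self-adjoint in $H$, and let $V=\mathcal D(A^{1/2})$ with $\|v\|_V=\|A^{1/2}v\|_H$. Any self-adjoint operator with a positive lower bound can be brought to this form by rescaling time. For $w_0\in H$, the POD data is
\[
w(t)=e^{-tA}w_0,\qquad 0<t<T,
\]
which belongs to $L^2(0,T;V)$. Let $\mu_H$ be the spectral measure of $w_0$, defined by $(g(A)w_0,w_0)_H=\int g\,d\mu_H$, and let $\Delta(a)=[a,\,a+a/\log^2a]$.
\begin{quote}
\textbf{Main assumption:} There is $s>0$ such that $\mu_H(\Delta(a))=a^{-s+o(1)}$ as $a\to\infty$.
\end{quote}
The assumption implies that $w_0\in\mathcal D(A^{\theta/2})$ for $\theta<s$ but not for $\theta>s$, and it excludes long gaps in the spectrum of $w_0$. It is in force throughout. Set
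\[
p=\begin{cases}s+1,&X=H,\\ s,&X=V,\end{cases}\qquad\qquad \kappa_r=\exp\Big(\pi\sqrt{2r/p}\,\Big).
\]

We write $u_r\preceq v_r$ if $u_r\le v_re^{o(\sqrt r)}$ as $r\to\infty$, uniformly in any vectors involved. We write $u_r\simeq v_r$ if also $v_r\preceq u_r$. A relation holds \emph{for almost all $r$} if it holds along a set of integers of natural density one. Constants $C$ may depend on $A$, $w_0$, and $T$, but not on $r$.

\subsection{An Overview of the New Results}

The first theorem covers four non-orthogonal projections, two for each choice of $X$.

\begin{theorem}\label{thm:norms}
Under the main assumption, for $0<T\le\infty$ and either choice of $X$,
\[
\lambda_r\simeq\kappa_r^{-p},\qquad M_r^2\simeq\kappa_r,\qquad \|\Pi_r^Y\|_X^2\simeq\kappa_r,\qquad \|\Pi_r^X\|_Y^2\preceq\kappa_r .
\]
Moreover, $\|\Pi_r^X\|_Y^2\simeq\kappa_r$ for almost all $r$.
\end{theorem}

Hence none of the four families is uniformly bounded, and the trivial estimate $\|\Pi_r^H\|_V\le M_r$ cannot be improved by any power of $M_r$. By the uniform boundedness principle, there is $v\in V$ for which $\{\Pi_r^Hv\}$ is unbounded in $V$. The second theorem gives the rate of every error in \eqref{eq:LS}.

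\begin{theorem}\label{thm:errors}
Let the main assumption hold and let $0<T\le\infty$.
\begin{enumerate}
\item If $X=H$, then $E_H(\Pi_r^H)\simeq\kappa_r^{-s-1}$ and
\[
E_H(\Pi_r^V)\simeq E_V(\Pi_r^V)\simeq E_V(\Pi_r^H)\simeq\kappa_r^{-s}.
\]
\item If $X=V$, then $E_V(\Pi_r^H)\simeq\kappa_r^{1-s}$ and
\[
E_H(\Pi_r^H)\simeq E_H(\Pi_r^V)\simeq E_V(\Pi_r^V)\simeq\kappa_r^{-s}.
\]
In particular, $E_V(\Pi_r^H)\to0$ if $s>1$ and $E_V(\Pi_r^H)\to\infty$ if $s<1$.
\end{enumerate}
\end{theorem}

The exponential growth of $\Pi_r^X$ is caused by the abrupt truncation. The third theorem gives an analogue of the de la Vall\'ee Poussin means of a Fourier series.

\begin{theorem}\label{thm:filter}
Let the main assumption hold, let $\eps>0$, and put $R=\lceil(1+\eps)r\rceil$. For each $r$ there are weights $\alpha_k\in[0,1]$, with $\alpha_k=1$ for $k\le r$, such that
\[
F_rx=\sum_{k=1}^R\alpha_k(x,\varphi_k)_X\,\varphi_k
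\]
satisfies $\|F_r\|_X\le1$ and $\|F_r\|_Y\le C_\eps\sqrt r$. If $T=\infty$, then $\|F_r\|_Y\le C_\eps$.
\end{theorem}

\subsection{A Brief Example}\label{sec:brief}

Consider $w_t=w_{xx}$ on $(0,\pi)$ with zero Dirichlet conditions and $w_0=1$, so that $H=L^2$ and $V=H_0^1$. The measure $\mu_H$ has mass $8/(\pi n^2)$ at $n^2$ for each odd $n$. Therefore $\mu_H(\Delta(a))$ is of order $a^{-1/2}/\log^2a$, and $s=1/2$. For the $L^2$ POD we obtain
\[
E_H(\Pi_r^H)\simeq e^{-\pi\sqrt{3r}},\qquad E_H(\Pi_r^V)\simeq e^{-\pi\sqrt{r/3}},
\]
and $\|\Pi_r^H\|_V\simeq e^{\pi\sqrt{r/3}}$ for almost all $r$. The $L^2$ error of the Ritz projection thus decays only like the cube root of the optimal error. For the $H^1$ POD we obtain
\[
E_V(\Pi_r^V)\simeq e^{-\pi\sqrt r},\qquad E_V(\Pi_r^H)\simeq e^{+\pi\sqrt r}.
\]
Here the $L^2$ projection diverges in $L^2(0,T;H_0^1)$ on the very data that produced the modes.

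\section{POD Properties}\label{sec:properties}

\subsection{The POD Modes as Exponentials}

The closed subspace of $H$ spanned by the vectors $g(A)w_0$ reduces $A$ and contains the modes. Its complement is orthogonal to the modes in both inner products, so we may assume that this subspace is all of $H$. By the spectral theorem, we may then take $H=L^2(\mu_H)$, with $A$ acting as multiplication by $a\in[1,\infty)$ and $w(t)=e^{-at}$.

Let $d\mu=d\mu_H$ if $X=H$, and $d\mu=a\,d\mu_H$ if $X=V$. Let $X^\theta$ be the space with inner product $(x,y)_\theta=\int a^\theta xy\,d\mu$. Then $X=X^0$, and
\[
Y=X^1\ \text{ if } X=H,\qquad Y=X^{-1}\ \text{ if } X=V.
\]
We write $\|\cdot\|_\theta$ for both the norm and the operator norm on $X^\theta$. The spaces $X^{1}$ and $X^{-1}$ are dual under $(\cdot,\cdot)_0$. The measure $d\nu=a^{-1}d\mu$ is finite, and
\begin{equation}\label{eq:nu}
\nu(\Delta(a))=a^{-p+o(1)},\qquad \int a^\theta\,d\nu<\infty\quad\text{for }\theta<p .
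\end{equation}
The second statement holds because $[a,2a]$ is covered by $O(\log^2a)$ intervals $\Delta(\cdot)$.

The operator $P$ is given by
\[
(Px)(a)=\int\frac{1-e^{-T(a+a')}}{a+a'}\,x(a')\,d\mu(a').
\]
If $K^*x=0$, then the Laplace transform of $x\,d\mu$ vanishes on $(0,T)$, and so $x=0$. Hence $\{\varphi_k\}_{k\ge1}$ is an orthonormal basis of the infinite dimensional space $X$. Since $\int|x|\,d\mu\le C\|x\|_1$, the functionals
\[
b(x)=\int x\,d\mu,\qquad c(x)=\int e^{-Ta}x\,d\mu
\]
are bounded on $X^1$. They correspond to the two ends of the time interval, and $c=0$ if $T=\infty$.

\begin{lemma}\label{lem:lyap}
There is an integer $m_0$ such that $|(P^{m_0}x)(a)|\le C\|x\|_0/a$. The operators $P^{m_0}:X^0\to X^1$ and $P:X^1\to X^1$ are bounded, and each $\varphi_k$ lies in $X^1$. For $x,y\in X^1$,
\begin{equation}\label{eq:lyap}
(Px,y)_1+(x,Py)_1=b(x)b(y)-c(x)c(y).
\end{equation}
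The same identity holds for $(\cdot,\cdot)_{-1}$, with $b\circ A^{-1}$ and $c\circ A^{-1}$ in place of $b$ and $c$.
\end{lemma}

\begin{proof}
We have $|Px(a)|\le\int|x(a')|(a+a')^{-1}d\mu(a')$. This is at most $C\|x\|_1/a$. It is also at most $C\|x\|_0a^{-1/2}$, because $(a+a')^2\ge aa'$. Suppose $|x|\le a^{-\gamma}$ with $1/2\le\gamma\le1$, and let $\gamma'=\min\{1,\gamma+p/2\}$. Since $a+a'\ge a^{\gamma'}(a')^{1-\gamma'}$, \eqref{eq:nu} gives $|Px|\le Ca^{-\gamma'}$. Finitely many steps bring us to the exponent $1$. The mapping properties follow because $1/a\in X^1$.

The identities follow from Fubini's theorem, as their left sides multiply the kernel of $P$ by $a+a'$ and by $(a+a')/(aa')$, respectively.
\end{proof}

Put $b_k=b(\varphi_k)$ and $c_k=c(\varphi_k)$. Then \eqref{eq:lyap} gives
\begin{equation}\label{eq:gram}
(\varphi_i,\varphi_j)_1=\frac{b_ib_j-c_ic_j}{\lambda_i+\lambda_j}.
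\end{equation}
For a finite sum $x=\sum x_j\varphi_j$, define two functions in $L^2(0,\infty)$ and a quadratic form by
\[
U_bx=\sum b_jx_je^{-\lambda_jt},\qquad U_cx=\sum c_jx_je^{-\lambda_jt},\qquad G(x)=\|U_bx\|^2 .
\]
By \eqref{eq:gram},
\begin{equation}\label{eq:G}
\|x\|_0^2\le\|x\|_1^2=G(x)-\|U_cx\|^2\le G(x).
\end{equation}
Thus $U_b$ is injective, so every $b_j$ is nonzero and the POD eigenvalues are simple. For $J\subset\mathbb N$, set
\[
g_k=G(\varphi_k)=\frac{b_k^2}{2\lambda_k},\qquad
\delta(k,J)=\prod_{j\in J\setminus\{k\}}\Big|\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\Big|,\qquad \delta_k=\delta(k,\mathbb N).
\]
If $J$ is finite, then \eqref{eq:muntz} gives
\begin{equation}\label{eq:dist}
\min\big\{G(x):x\in\varphi_k+\spn\{\varphi_j\}_{j\in J\setminus\{k\}}\big\}=g_k\,\delta(k,J)^2 .
\end{equation}
The left side is at least $1$ by \eqref{eq:G}. Letting $J$ increase to $\mathbb N$, we obtain
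\begin{equation}\label{eq:sep}
\delta_k^{-2}\le g_k .
\end{equation}

Next we bound the two functionals. The final time turns out to contribute only logarithmic factors.

\begin{lemma}\label{lem:ends}
\begin{enumerate}
\item For $0<\theta<p$, we have $\sum_{k\le r}g_k\le C_\theta\lambda_r^{-1/\theta}$.
\item Let $\beta(\lambda)=C\log^2(2+1/\lambda)$ with $C$ sufficiently large if $T<\infty$, and let $\beta(\lambda)=0$ if $T=\infty$. Then
\begin{alignat}{2}
|c(x)|^2&\le\beta(\lambda)\,\big((P+\lambda)x,x\big)_0,&\qquad& x\in X^1,\ \lambda>0,\label{eq:c}\\
G(x)&\le(1+\beta(\lambda_r))\,\|x\|_1^2,&& x\in X_r.\label{eq:equiv}
\end{alignat}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix an integer $m>p$ and $q\in L^2(0,1)$ such that $\int_0^1q(t)Q(t)\,dt=Q(0)$ for all polynomials $Q$ of degree less than $m$. For $0<\tau\le\min\{1,T\}$, let $q_\tau(t)=\tau^{-1}q(t/\tau)$, extended by zero. Taylor's formula gives $|1-(Kq_\tau)(a)|\le C\min\{1,(a\tau)^m\}$, so $\|1-Kq_\tau\|_{-1}^2\le C_\theta\tau^\theta$ by \eqref{eq:nu}. Therefore
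\begin{equation}\label{eq:b}
|b(x)|\le C\tau^{-1/2}(Px,x)_0^{1/2}+C_\theta\tau^{\theta/2}\|x\|_1 .
\end{equation}
Let $\Gamma=\sum_{k\le r}g_k$ and $x=\sum_{k\le r}(b_k/\lambda_k)\varphi_k$. Then $b(x)=(Px,x)_0=2\Gamma$. Since $\Gamma$ is the trace of $G$ on $X_r$, we also have $\|x\|_1^2\le\Gamma\|x\|_0^2\le2\Gamma^2/\lambda_r$. Hence
\[
\Gamma\le C(\Gamma/\tau)^{1/2}+C_\theta(\tau^\theta/\lambda_r)^{1/2}\,\Gamma .
\]
Take $\tau$ to be a small multiple of $\lambda_r^{1/\theta}$ and absorb the last term.

2. We may assume $T<\infty$. The function $w$ is holomorphic and bounded on the disk $|t-T|\le T/2$, with values in the complexification of $X$. So its Taylor polynomial of degree $m-1$ at $T$ has error at most $C2^{-m}$ on $[3T/4,T]$. Let $q\in L^2(3T/4,T)$ be the polynomial that represents evaluation at $T$ on polynomials of degree less than $m$. Expansion in Legendre polynomials gives $\|q\|^2=4m^2/T$, and so $\|w(T)-Kq\|_0\le Cm2^{-m}$. Since $c(x)=(w(T),x)_0$,
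\[
|c(x)|\le Cm\big((Px,x)_0^{1/2}+2^{-m}\|x\|_0\big).
\]
The choice $m=\lceil\log(2+1/\lambda)\rceil$ proves \eqref{eq:c}.

Applying \eqref{eq:c} with $\lambda=\lambda_r$ and $x=\sum_{k\le r}(c_k/\lambda_k)\varphi_k$ gives $\sum_{k\le r}c_k^2/(2\lambda_k)\le\beta(\lambda_r)$. This sum is the trace of the form $\|U_cx\|^2$ on $X_r$, so \eqref{eq:equiv} follows from \eqref{eq:G}.
\end{proof}

\subsection{POD Eigenvalues}

Let $\ell_k=\log(1/\lambda_k)$. For $\omega\ge1$, we measure the crowding of the eigenvalues near $\lambda_r$ by
\[
\Psi_r(\omega)=\sum_{m=2}^r\Big[\psi\big(\omega(\ell_{r+m}-\ell_r)\big)+\psi\big(\omega(\ell_{r+1}-\ell_{r+1-m})\big)\Big].
\]
By \eqref{eq:psi}, \eqref{eq:sep}, and Lemma \ref{lem:ends},
\begin{equation}\label{eq:Psiupper}
\Psi_r(\omega)\le\log(1/\delta_r)\le\tfrac12\log g_r\le(1+o(1))\frac{\ell_r}{2p}.
\end{equation}
Convexity gives a bound in the other direction, on average.

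\begin{lemma}\label{lem:average}
Fix $\omega\ge1$. Let $J$ consist of $n$ consecutive indices $k$ whose values $\ell_k$ lie in an interval of length $W$. If $W\to\infty$ and $n/W\to\infty$, then
\[
\frac1n\sum_{r\in J}\Psi_r(\omega)\ge(1-o(1))\frac{\pi^2n}{2\omega W}.
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/4)$ and let $n'=\lceil(1-2\eps)n\rceil$. For each $2\le m\le\eps n$, choose $n'$ pairs $i,i+m\in J$ with $i\ge m$. Each pair contributes $\psi(\omega(\ell_{i+m}-\ell_i))$ to both $\Psi_i$ and $\Psi_{i+m-1}$. For fixed $m$, the differences $\ell_{i+m}-\ell_i$ add up to at most $mW$. Since $\psi$ is convex and decreasing,
\[
\sum_{r\in J}\Psi_r(\omega)\ge2n'\sum_{2\le m\le\eps n}\psi\Big(\frac{\omega mW}{n'}\Big)\ge\frac{2(n')^2}{\omega W}\int_{2\omega W/n'}^{\eps\omega W}\psi(u)\,du .
\]
The integral tends to $\pi^2/4$, and $\eps$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:eigs}
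We have $\lambda_r\simeq\kappa_r^{-p}$.
\end{proposition}

\begin{proof}
Let $N(L)$ be the number of $k$ with $\ell_k\le L$. The claim is that $N(L)/L^2\to1/(2\pi^2p)$.

\emph{Upper bound.} Fix $\eps>0$, and let $n$ be the number of $\ell_k$ in $(L,(1+\eps)L]$. Then
\[
n\le(1+o(1))\,\frac{\eps(1+\eps)L^2}{\pi^2p}.
\]
This is trivial if $n\le L^{3/2}$, and otherwise it follows from Lemma \ref{lem:average} with $\omega=1$ and \eqref{eq:Psiupper}. Summing over a geometric sequence of intervals gives $\limsup N(L)/L^2\le(1+\eps)/((2+\eps)\pi^2p)$. Now let $\eps\to0$.

\emph{Lower bound.} Fix $0<\eps<1/p$, and let $\rho(\xi)=(L-p\xi)/\pi^2$ on $[\eps L,L/p]$. Choose a maximal sequence $\eps L=\xi_1<\dots<\xi_n\le L/p$ with $\int_{\xi_j}^{\xi_{j+1}}\rho=1$. Then
\[
n=\frac{(1-p\eps)^2L^2}{2\pi^2p}+O(1),\qquad \xi_{j+1}-\xi_j\ge\frac1L .
\]
On $\Delta_j=\Delta(e^{\xi_j})$, the function $\log a$ varies by at most $\eta=(\eps L)^{-2}$. So these intervals are disjoint for large $L$. Also $\mu(\Delta_j)=e^{(1-p)\xi_j+o(L)}$ uniformly in $j$, by \eqref{eq:nu}.

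Let $B$ be the matrix of the nonnegative operator with kernel $1/(a+a')$ with respect to the normalized indicator functions of the $\Delta_j$. By multilinearity, $\det B$ equals $\prod_j\mu(\Delta_j)$ times the $\mu$-average of the determinant \eqref{eq:cauchy} over all $a_j,a_j'\in\Delta_j$. These determinants are positive, and the principal minors of $B$ have the same representation. Cramer's rule therefore gives
\[
(B^{-1})_{ii}\le\frac1{\mu(\Delta_i)}\,\sup\,(a_i+a_i')\prod_{j\ne i}\frac{(a_i+a_j')(a_j+a_i')}{|a_i-a_j|\,|a_i'-a_j'|}.
\]
Replacing each numerator by $(a_i+a_j)(a_i'+a_j')$ costs at most a total factor $e^{2n\eta}=O(1)$. Let $\vartheta=1-\eta L$, which tends to $1$. By \eqref{eq:psi},
\[
\log(B^{-1})_{ii}\le p\xi_i+2\sum_{j\ne i}\psi(\vartheta|\xi_j-\xi_i|)+o(L).
\]
Compare the $j$th term with an integral over the cell that adjoins $\xi_j$ on the side of $\xi_i$. Since $\rho(\xi)\le\rho(\xi_i)+p|\xi-\xi_i|$, this gives
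\[
\sum_{j\ne i}\psi(\vartheta|\xi_j-\xi_i|)\le\int_{\eps L}^{L/p}\psi(\vartheta|\xi-\xi_i|)\rho(\xi)\,d\xi\le\frac{\pi^2}{2\vartheta}\rho(\xi_i)+O(1).
\]
Hence $\log(B^{-1})_{ii}\le L+o(L)$ uniformly in $i$, and the least eigenvalue of $B$ is at least $1/\operatorname{tr}B^{-1}\ge e^{-L-o(L)}$.

If $T<\infty$, the matrix of $P$ is obtained from $B$ by subtracting a nonnegative matrix of trace at most $C\exp(-2Te^{\eps L})$, which is negligible. The min-max principle gives $\ell_n\le L+o(L)$. Letting $\eps\to0$ finishes the proof.
\end{proof}

Lemma \ref{lem:ends} now gives $\beta(\lambda_r)=O(r)$ and $\sum_{k\le r}g_k\preceq\kappa_r$. Using \eqref{eq:G} and $\|x\|_0^2\le\|x\|_1\|x\|_{-1}$, we obtain the inverse inequalities
\begin{equation}\label{eq:inverse}
\|x\|_1^2\preceq\kappa_r\|x\|_0^2,\qquad \|x\|_0^2\preceq\kappa_r\|x\|_{-1}^2,\qquad x\in X_r .
\end{equation}
Summing the tails gives
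\begin{equation}\label{eq:tails}
\sum_{k>r}\lambda_k\simeq\lambda_r,\qquad\text{and}\qquad \sum_{k>r}\lambda_kg_k\preceq\lambda_r\kappa_r\quad\text{if }p>1 .
\end{equation}
The next lemma shows that the eigenvalue count leaves no room in \eqref{eq:Psiupper}.

\begin{lemma}\label{lem:good}
For every $\omega\ge1$,
\begin{equation}\label{eq:cesaro}
\liminf_{R\to\infty}\frac1R\sum_{r\le R}\frac{2\Psi_r(\omega)}{\log\kappa_r}\ge\frac1\omega .
\end{equation}
There is a set $\mathcal G\subset\mathbb N$ of density one along which
$\delta_k^{-2}\simeq g_k\simeq\|\varphi_k\|_1^2\simeq\kappa_k$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and let $J$ be the set of integers in $(R,(1+\eps)R]$. Since $\ell_r\sim\pi\sqrt{2pr}$ and $\sqrt{1+\eps}-1<\eps/2$, Lemma \ref{lem:average} applies with $W=\frac\eps2\pi\sqrt{2pR}$. It shows that the mean of $2\Psi_r(\omega)/\log\kappa_r$ over $J$ is at least $(1-o(1))/(\omega\sqrt{1+\eps})$. Splitting an initial segment of $\mathbb N$ into such blocks and letting $\eps\to0$ proves \eqref{eq:cesaro}.

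We now use a standard fact about densities:
\begin{equation}\label{eq:density}
t_r\ge0,\quad \limsup t_r\le1,\quad \liminf\frac1R\sum_{r\le R}t_r\ge1
\quad\Longrightarrow\quad t_r\to1\text{ for almost all }r .
\end{equation}
Indeed, the hypotheses imply that the averages of $|t_r-1|$ tend to zero. By \eqref{eq:Psiupper} and \eqref{eq:cesaro}, this fact applies to $t_r=\log(\delta_r^{-2})/\log\kappa_r$. The other relations follow from $\delta_k^{-2}\le g_k\preceq\kappa_k$, \eqref{eq:G}, and \eqref{eq:equiv}.
\end{proof}

\section{Non-orthogonal POD Projections}\label{sec:projections}

The operators $\Pi_r^X$ and $F_r$ are symmetric with respect to $(\cdot,\cdot)_0$. By duality, each has the same norm on $X^{-1}$ as on $X^1$. For these two operators it is therefore enough to work in $X^1$.

\subsection{The Projection \texorpdfstring{$\Pi_r^X$}{onto the Modes}}

\begin{proposition}\label{prop:PiX}
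We have $\|\Pi_r^X\|_1^2\preceq\kappa_r$, and $\|\Pi_r^X\|_1^2\simeq\kappa_r$ for almost all $r$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:inverse} and $\|\Pi_r^Xx\|_0\le\|x\|_1$.

For the lower bound, let $Q=U_b\Pi_r^XU_b^{-1}$ act on $\spn\{e^{-\lambda_jt}\}_{j=1}^{2r}\subset L^2(0,\infty)$. It keeps the first $r$ exponentials and annihilates the others. By \eqref{eq:G} and \eqref{eq:equiv}, $\|Q\|\preceq\|\Pi_r^X\|_1$. Put
\[
h=Q^*e^{-\lambda_rt},\qquad f(z)=(z+\lambda_r)\hat h(z).
\]
Then $\|h\|\le\|Q\|(2\lambda_r)^{-1/2}$. Also $f(\lambda_j)=1$ for $j\le r$, and $f(\lambda_j)=0$ for $r<j\le2r$. By Rolle's theorem, $f'$ has a zero $\zeta_j\in(\lambda_{j+1},\lambda_j)$ for every $1\le j<2r$ with $j\ne r$.

Fix $\omega>1$. The Cauchy-Schwarz inequality gives $|\hat h(z)|\le\|h\|(\operatorname{Re}z)^{-1/2}$ and $|\hat h'(z)|\le\|h\|(\operatorname{Re}z)^{-3/2}$. Hence
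\[
\Phi(z)=\frac{z^{3/2}f'(z)}{z+\lambda_r}
\]
is bounded by $C_\omega\|h\|$ in the sector $|\arg z|<\pi/(2\omega)$. The map $z\mapsto z^\omega$ takes this sector onto the right half-plane, so dividing $\Phi$ by the Blaschke factors $(z^\omega-\zeta_j^\omega)/(z^\omega+\zeta_j^\omega)$ preserves the bound.

Let $z\in[\lambda_{r+1},\lambda_r]$ and $2\le m\le r$. Then
\[
|\log z-\log\zeta_{r+m-1}|\le\ell_{r+m}-\ell_r,\qquad |\log z-\log\zeta_{r+1-m}|\le\ell_{r+1}-\ell_{r+1-m}.
\]
By \eqref{eq:psi}, it follows that $|\Phi(z)|\le C_\omega\|h\|e^{-\Psi_r(\omega)}$. Consequently
\[
1=\int_{\lambda_{r+1}}^{\lambda_r}f'(z)\,dz\le C_\omega\|Q\|\,e^{-\Psi_r(\omega)}(\lambda_r/\lambda_{r+1})^{1/2}.
\]
Since $\lambda_r\simeq\lambda_{r+1}$, we conclude that $\log\|\Pi_r^X\|_1\ge\Psi_r(\omega)-o(\sqrt r)$ for every $\omega>1$. By \eqref{eq:cesaro}, we can apply \eqref{eq:density} to $t_r=2\log\|\Pi_r^X\|_1/\log\kappa_r$.
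\end{proof}

\subsection{Filtered POD Expansions}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
It suffices to consider large $r$. Let $\lambda=\sqrt{\lambda_r\lambda_R}$ and $\beta=\beta(\lambda)$, and equip $X^1$ with the inner product $[x,y]=(x,y)_1+\beta(x,y)_0$.

We first bound the resolvent of $P$. If $z\in X^1$ and $x=(\lambda+P)^{-1}z$, then
\[
x=\sum_{j=0}^{m_0-1}\lambda^{-j-1}(-P)^jz+(-P/\lambda)^{m_0}x,
\]
so $x\in X^1$ by Lemma \ref{lem:lyap}. By \eqref{eq:lyap} and \eqref{eq:c},
\[
[z,x]=\lambda[x,x]+\tfrac12\big(b(x)^2-|c(x)|^2\big)+\beta(Px,x)_0\ge\tfrac\lambda2[x,x].
\]
Thus $S=P(\lambda+P)^{-1}=I-\lambda(\lambda+P)^{-1}$ has norm at most $3$ with respect to $[\cdot,\cdot]$. For every fixed polynomial $q$, it follows that $\|q(S)\|_1\le C_q\sqrt{1+\beta}$.

By Proposition \ref{prop:eigs}, there is $\eta\in(0,1)$, depending on $\eps$, such that $\lambda/\lambda_r=\lambda_R/\lambda\le\lambda_R^\eta$ for large $r$. Fix an integer $m\ge m_0/\eta$ and let
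\[
q(u)=\frac{\int_0^ut^{m-1}(1-t)^{m-1}\,dt}{\int_0^1t^{m-1}(1-t)^{m-1}\,dt},\qquad
\alpha_k=q\Big(\frac{\lambda_k}{\lambda+\lambda_k}\Big)\quad\text{for } r<k\le R .
\]
On $[0,1]$ we have $0\le q(u)\le C_mu^m$ and $0\le1-q(u)\le C_m(1-u)^m$. The operator $F_r-q(S)$ is diagonal in the POD basis. Its entries $d_k$ vanish for $r<k\le R$, and they satisfy $|d_k|\le C_m(\lambda/\lambda_k)^m$ for $k\le r$ and $|d_k|\le C_m(\lambda_k/\lambda)^m$ for $k>R$. Therefore
\[
\sup_k|d_k|\lambda_k^{-m_0}\le C_m\lambda_R^{\eta m-m_0}\le C_\eps .
\]
So $F_r-q(S)$ is $P^{m_0}$ times an operator of norm at most $C_\eps$ on $X^0$. Lemma \ref{lem:lyap} now gives $\|F_r\|_1\le C_\eps\sqrt{1+\beta}$. Finally, $\beta=O(r)$, and $\beta=0$ if $T=\infty$. The bound in $X$ is immediate.
\end{proof}

\subsection{The Projection \texorpdfstring{$\Pi_r^Y$}{in the Other Inner Product}}

The right side of \eqref{eq:lyap} has only one positive square. It therefore satisfies a reverse Cauchy-Schwarz inequality, known as Acz\'el's inequality. This yields a lower bound for each matrix entry of $\Pi_r^Y$.

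\begin{lemma}\label{lem:entry}
Let $i\le r<k$ and $e=\varphi_k-\Pi_r^Y\varphi_k$. Let $v\in X_r$ be defined by $(v,x)_Y=(x,\varphi_i)_0$ for all $x\in X_r$. Then
\[
(\Pi_r^Y\varphi_k,\varphi_i)_0^2\ge\frac{4\lambda_i\lambda_k}{(\lambda_i-\lambda_k)^2}\,\|e\|_Y^2\,\|v\|_Y^2 .
\]
\end{lemma}

\begin{proof}
Let $\langle x,y\rangle=(Px,y)_Y+(x,Py)_Y$. The operator $P$ leaves $X_r$ invariant, $e$ is $Y$-orthogonal to $X_r$, and $Pe=\lambda_ke+(\lambda_k-P)\Pi_r^Y\varphi_k$. Hence
\[
\langle e,e\rangle=2\lambda_k\|e\|_Y^2,\qquad
\langle v,v\rangle=2(Pv,\varphi_i)_0=2\lambda_i\|v\|_Y^2,\qquad
\langle e,v\rangle=(\lambda_k-\lambda_i)(\Pi_r^Y\varphi_k,\varphi_i)_0 .
\]
By Lemma \ref{lem:lyap}, $\langle x,y\rangle=\tilde b(x)\tilde b(y)-\tilde c(x)\tilde c(y)$ for suitable functionals $\tilde b$ and $\tilde c$. We have $|\tilde c|\le|\tilde b|$ at both $e$ and $v$, and so
\[
\langle e,v\rangle^2\ge\big(|\tilde b(e)||\tilde b(v)|-|\tilde c(e)||\tilde c(v)|\big)^2\ge\langle e,e\rangle\langle v,v\rangle .\qedhere
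\]
\end{proof}

\begin{proposition}\label{prop:witness}
There is a constant $C$ with the following property. For each $\eps\in(0,1/4)$ and all sufficiently large $r$, some $k\in(r,(1+2\eps)r]$ satisfies
\[
\|\Pi_r^Y\varphi_k\|_X^2\ge\kappa_re^{-C\eps\sqrt r},\qquad \|\varphi_k-\Pi_r^Y\varphi_k\|_Y^2\ge e^{-C\eps\sqrt r}.
\]
\end{proposition}

\begin{proof}
Since $\mathcal G$ has density one, for large $r$ we can choose
\[
i\in\mathcal G\cap[(1-2\eps)r,(1-\eps)r],\qquad k\in\mathcal G\cap[(1+\eps)r,(1+2\eps)r].
\]
By Proposition \ref{prop:eigs} and \eqref{eq:tails}, both $r\lambda_k/\lambda_r$ and $\sum_{j>r}\lambda_j/\lambda_i$ tend to zero. So $\delta(k,[1,r])\to1$ and $\delta(i,(r,\infty))\to1$, where intervals denote sets of integers. With Lemma \ref{lem:good}, this gives
\begin{equation}\label{eq:three}
g_k\,\delta(k,[1,r])^2\simeq\kappa_k,\qquad g_i\,\delta(i,[1,r])^2\simeq1,\qquad g_k\,\delta(k,(r,\infty))^2\simeq1 .
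\end{equation}
Let $e$ and $v$ be as in Lemma \ref{lem:entry}. Note that $\|v\|_Y\ge|(x,\varphi_i)_0|/\|x\|_Y$ for every nonzero $x\in X_r$.

Suppose first that $Y=X^1$. By \eqref{eq:equiv}, \eqref{eq:dist}, and the first relation in \eqref{eq:three}, we have $\|e\|_Y^2\succeq\kappa_k$. By \eqref{eq:dist} and the second relation, there is $x\in X_r$ with $(x,\varphi_i)_0=1$ and $\|x\|_1^2\le G(x)\preceq1$. So $\|v\|_Y^2\succeq1$.

Suppose next that $Y=X^{-1}$. By \eqref{eq:dist} and the third relation, there is a finite combination $x$ of the modes $\varphi_j$ with $j>r$ such that $(x,\varphi_k)_0=1$ and $\|x\|_1\preceq1$. Since $(e,x)_0=1$, we get $\|e\|_Y\succeq1$. To bound $v$, we use the filter $F_i$ from Theorem \ref{thm:filter}. Its range lies in $X_r$, because $(1+\eps)i\le r$. With its weights $\alpha_j$, put
\[
x=\sum_j\alpha_j(\varphi_i,\varphi_j)_1\,\varphi_j\in X_r .
\]
Then $(x,z)_0=(\varphi_i,F_iz)_1$ for all $z\in X^1$. Hence $\|x\|_{-1}\le\|F_i\|_1\|\varphi_i\|_1$ and $(x,\varphi_i)_0=\|\varphi_i\|_1^2$. It follows that $\|v\|_Y^2\ge\|\varphi_i\|_1^2/\|F_i\|_1^2\succeq\kappa_i$.

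In both cases $\|e\|_Y\succeq1$, and Lemma \ref{lem:entry} gives $\|\Pi_r^Y\varphi_k\|_0^2\succeq\kappa_i\lambda_k/\lambda_i$. Since $\sqrt i$ and $\sqrt k$ differ from $\sqrt r$ by at most $2\eps\sqrt r$, the result follows from Proposition \ref{prop:eigs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
Propositions \ref{prop:eigs} and \ref{prop:PiX} give the claims about $\lambda_r$ and $\Pi_r^X$. Since $\eps$ is arbitrary, Proposition \ref{prop:witness} gives $\|\Pi_r^Y\|_X^2\succeq\kappa_r$. Also $M_r^2\preceq\kappa_r$ by \eqref{eq:inverse}. If $X=V$, then $\|\Pi_r^Y\|_X\le M_r$, and the proof is complete.

Let $X=H$. Then $M_r\ge\|\varphi_i\|_1$ for the largest $i\in\mathcal G$ with $i\le r$, so $M_r^2\succeq\kappa_r$. It remains to bound $\Pi_r^Y$ from above. Let $x\in X_r$. Since $\mu$ is now finite, $Ax\in X^0$ by Lemma \ref{lem:lyap}. We claim that
\begin{equation}\label{eq:Ax}
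\|Ax\|_0^2=\sum_{j\ge1}(x,\varphi_j)_1^2\preceq\kappa_r\|x\|_1^2 .
\end{equation}
The terms with $j\le r$ contribute at most $\|x\|_1^2\sum_{j\le r}g_j$. For $j>r$, \eqref{eq:gram} gives
\[
(x,\varphi_j)_1=b_j\,\widehat{U_bx}(\lambda_j)-c_j\,\widehat{U_cx}(\lambda_j).
\]
By \eqref{eq:muntz}, the projection of $e^{-zt}$ onto $\spn\{e^{-\lambda_it}\}_{i=1}^r$ has squared norm at most $\sum_{i\le r}2\lambda_i/(z+\lambda_i)^2\le2r/\lambda_r$, for any $z>0$. By \eqref{eq:G}, $|c_j|\le|b_j|$ and $\|U_cx\|^2\le G(x)$. Hence
\[
(x,\varphi_j)_1^2\le\frac{8r}{\lambda_r}\,b_j^2\,G(x)=\frac{16r}{\lambda_r}\,\lambda_jg_j\,G(x),\qquad j>r .
\]
As $p>1$, the claim \eqref{eq:Ax} follows from \eqref{eq:tails} and \eqref{eq:equiv}.

Now let $x=\Pi_r^Yy$ with $y\in X^1$. Then $\|x\|_1^2=(y,Ax)_0$, and \eqref{eq:Ax} gives $\|x\|_0^2\le\|x\|_1^2\preceq\kappa_r\|y\|_0^2$.
\end{proof}

\section{Error Formulas}\label{sec:errors}

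A large operator norm need not affect the data. It does here because the vector in Proposition \ref{prop:witness} is a POD mode whose index is close to $r$.

\begin{proof}[Proof of Theorem \ref{thm:errors}]
By \eqref{eq:LS} and \eqref{eq:tails}, $E_X(\Pi_r^X)\simeq\lambda_r$. For lower bounds, keep in \eqref{eq:LS} only the index $k$ from Proposition \ref{prop:witness}, and use $\|\varphi_k-\Pi_r^Y\varphi_k\|_X\ge\|\Pi_r^Y\varphi_k\|_X$. Since $\eps$ is arbitrary, we obtain
\[
E_X(\Pi_r^Y)\succeq\lambda_r\kappa_r,\qquad E_Y(\Pi_r^Y)\succeq\lambda_r .
\]
If $X=H$, then $p>1$, and \eqref{eq:tails} gives
\[
\lambda_r\kappa_r\preceq E_H(\Pi_r^V)\le E_V(\Pi_r^V)\le E_V(\Pi_r^H)\le\sum_{k>r}\lambda_kg_k\preceq\lambda_r\kappa_r .
\]
If $X=V$, then
\begin{gather*}
\lambda_r\preceq E_H(\Pi_r^H)\le E_H(\Pi_r^V)\le E_V(\Pi_r^V)\simeq\lambda_r,\\
\lambda_r\kappa_r\preceq E_V(\Pi_r^H)\le(1+M_r^2)\sum_{k>r}\lambda_k\preceq\lambda_r\kappa_r .
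\end{gather*}
Substituting $\lambda_r\simeq\kappa_r^{-p}$ completes the proof.
\end{proof}

We can now compare the two POD inner products. Let $r_X(Z,\eta)$ be the least $r$ for which the POD computed in $X$ achieves $E_Z(\Pi_r^Z)\le\eta$.

\begin{corollary}\label{cor:price}
Under the main assumption,
\[
\lim_{\eta\to0}\frac{r_H(V,\eta)}{r_V(V,\eta)}=\lim_{\eta\to0}\frac{r_V(H,\eta)}{r_H(H,\eta)}=1+\frac1s .
\]
\end{corollary}

\begin{proof}
If $E_Z(\Pi_r^Z)\simeq e^{-\pi\sqrt{2\gamma r}}$, then $r_X(Z,\eta)\sim\log^2(1/\eta)/(2\pi^2\gamma)$. By Theorem \ref{thm:errors}, we have $\gamma=s+1$ for $X=Z=H$, $\gamma=s^2/(s+1)$ for $X=H$ and $Z=V$, and $\gamma=s$ for $X=V$ and either $Z$.
\end{proof}

\section{More Examples}\label{sec:examples}

\subsection{Example 1: General Domains}

Let $A$ be the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^d$, scaled so that $A\ge I$. Denote its eigenvalues by $a_n$ and its orthonormal eigenfunctions by $e_n$. For $s>0$, let
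\[
w_0=\sum_{n\ge1}\xi_n\,a_n^{-s/2-d/4}e_n,\qquad\text{where }\sum_{n\le N}\xi_n^2=N+O(N^{2/3}).
\]
The condition holds for any signs $\xi_n=\pm1$, and almost surely for independent standard Gaussians. By Weyl's law with Courant's remainder \cite[Chapter VI]{CH}, the number of $a_n\le a$ is a constant times $a^{d/2}$ plus $O(a^{(d-1)/2}\log a)$. So the indices with $a_n\in\Delta(a)$ form a block whose length is of order $a^{d/2}/\log^2a$. It follows that $\mu_H(\Delta(a))$ is of order $a^{-s}/\log^2a$, and the main assumption holds.

\subsection{Example 2: A Navier-Stokes Flow}

The stability question in \cite{XWWI,KS} arose for incompressible flow. Consider the unforced Navier-Stokes equations in a channel that is periodic in $x_1$, with no-slip walls at $x_2=0$ and $x_2=\pi$. The initial velocity $(x_2(\pi-x_2),0)$ gives the exact solution $(w(x_2,t),0)$, where $w$ solves the heat equation. The sine coefficients of $w_0$ are $8/(\pi n^3)$ for odd $n$ and zero otherwise, so $s=5/2$. The POD modes are the corresponding shear flows. By Theorem \ref{thm:norms}, for every fixed viscosity and every $T$, the $H^1$ norm of the $L^2$ POD projection is at least $\exp\big((1-o(1))\pi\sqrt{r/7}\big)$ for almost all $r$.

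\subsection{Example 3: Time Derivative Data}

Locke and Singler \cite{LS2} take one snapshot and all difference quotients as POD data. The continuous version uses $w_0$ and $w'$, so that
\[
K(\xi,f)=\xi w_0+\int_0^Tf(t)w'(t)\,dt,\qquad E_Z(\Pi)=\|w_0-\Pi w_0\|_Z^2+\int_0^T\|w'-\Pi w'\|_Z^2\,dt .
\]
This choice does not remove the instability.

\begin{proposition}
If the main assumption holds with $s>2$, then Theorems \ref{thm:norms}--\ref{thm:filter} hold for this data set with $s$ replaced by $s-2$.
\end{proposition}

\begin{proof}
The vector $Aw_0$ satisfies the main assumption with exponent $s-2$. In its spectral representation, $w'(t)=-e^{-at}$ and $w_0=1/a$. Let $P$, $b$, and $c$ be associated with $w'$ as in Section \ref{sec:properties}, and let $h(x)=(x,w_0)_0$. The new correlation operator is $\widetilde Px=Px+h(x)w_0$. Its kernel is at most $3/(a+a')$, so the mapping properties in Lemma \ref{lem:lyap} are unchanged. Moreover,
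\[
(\widetilde Px,y)_1+(x,\widetilde Py)_1=(b+h)(x)\,(b+h)(y)-c(x)c(y)-h(x)h(y).
\]
This is \eqref{eq:lyap} with $b+h$ in place of $b$ and the $\mathbb R^2$-valued map $(c,h)$ in place of $c$.

Since $(\widetilde Px,x)_0=(Px,x)_0+h(x)^2$, estimate \eqref{eq:b} holds for $b+h$ and $\widetilde P$. For the same reason, \eqref{eq:c} and \eqref{eq:equiv} hold with $\beta+1$ in place of $\beta$, the two components being treated separately. The completeness of the modes and the lower bound in Proposition \ref{prop:eigs} persist because $\widetilde P\ge P$. Formula \eqref{eq:LS} holds by its Hilbert-Schmidt interpretation. The remaining arguments use only these facts, and they apply as written when products of values of $c$ are read as dot products.
\end{proof}

\subsection{Example 4: Discrete Data}

Return to the data $w$, and suppose $w^N\to w$ in $L^2(0,T;V)$. For instance, $w^N$ may be a finite element solution that is piecewise constant in time, in which case its POD is a weighted discrete POD. The POD operators converge in norm as operators into $V$, and the eigenvalues $\lambda_k$ are simple. So each mode converges in $V$, up to sign. For fixed $r$, the quantities $M_r$, $\|\Pi_r^H\|_V$, and $E_Z(\Pi)$ for $w^N$ therefore converge to those for $w$. In particular, for either choice of $X$, there is no bound on $\|\Pi_r^H\|_V$ that is uniform in both $r$ and $N$.

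\section{Conclusions}

For solutions of unforced self-adjoint linear parabolic equations with a power law spectrum, we found the exponential rates of the POD inverse constant, the four non-orthogonal POD projections, and all of the associated data errors. The uniform boundedness question of \cite{LS} has a negative answer throughout this class. The convergence question has the threshold $s=1$, and the wrong inner product costs the factor $1+1/s$ in the number of modes. These results concern projections. They limit what an error analysis based on these projections can prove, but they do not say that the Galerkin model is inaccurate on the trajectory used to build it.

Several cases are not covered. The rate for $\|\Pi_r^X\|_Y$ is proved only for almost all $r$, and our estimates do not decide convergence at $s=1$. We have not treated initial conditions in the domain of every power of $A$, forced or non-self-adjoint equations, several trajectories, or data sets that contain both $w$ and $w'$ at all times.

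\end{document}
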